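\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\ys}{y_\star}
\newcommand{\Es}{E_\star}
\newcommand{\Eb}{\bar E}
\newcommand{\Hp}{H^{\perp}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Free energy of pure models of growing degree]{The free energy of pure $p$-spin models of growing degree --- computation from the Kac--Rice formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
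We compute the free energy at all temperatures for pure $p$-spin models on products of real or complex spheres and Grassmannians. The degrees, the ranks and the number of factors may vary with the dimension $d$ in any way, provided that the total degree satisfies $p\ge3$ and $\log\log p=o(d)$. In particular, Subag's formula for the spherical pure $p$-spin model, proved for fixed $p$, holds uniformly in this range of $p$. With the model normalized by $d$, the additive error tends to zero up to any fixed multiple of the critical inverse-temperature.
\end{abstract}
\maketitle

\section{Introduction}

The spherical pure $p$-spin model is the centered Gaussian field on the unit sphere of $\R^N$ with covariance $\langle\sigma,\sigma'\rangle^p$. It is the simplest member of the following family. Let $\K$ be $\R$ or $\mathbb C$, and let $\kappa=\dim_\R\K$. To each \emph{species} $s=1,\dots,r$ attach positive integers $N_s,k_s,a_s$, where the \emph{rank} $k_s$ is at most $N_s/2$. A configuration is a tuple $\sigma=(\sigma_s)$ of frames, that is, matrices $\sigma_s\in\K^{N_s\times k_s}$ with orthonormal columns. Writing $\wedge\sigma_s$ for the wedge product of the columns, define the Hamiltonian
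\begin{equation}
H(\sigma):=\Re\langle J,v(\sigma)\rangle,\qquad v(\sigma):=\bigotimes_{s}(\wedge\sigma_s)^{\otimes a_s},
\end{equation}
where the real coordinates of $J$ are i.i.d.\ standard normal variables. Its covariance is
\[
\E H(\sigma)H(\sigma')=\Re\prod_s\det(\sigma_s^*\sigma_s')^{a_s}.
\]
For $\K=\R$ and $k_s\equiv1$ these are the pure multi-species spherical models. For $r=a_1=1$ the disorder is a skew-symmetric tensor.

Up to a sign or a phase, $v(\sigma)$ depends only on the column spans of the $\sigma_s$, which range over a product $X$ of Grassmannians. The degrees, dimensions and weights are
\[
p_s:=a_sk_s,\quad p:=\sum_sp_s,\quad d_s:=\kappa k_s(N_s-k_s),\quad d:=\sum_sd_s=\dim X,\quad \lambda_s:=\frac{d_s}d .
\]
With $d\sigma$ the uniform probability measure and $M:=\max H$, the free energy and the ground state energy are
\begin{equation}
F_X(\beta):=\frac1d\E\log Z_\beta:=\frac1d\E\log\int e^{\beta\sqrt d\,H(\sigma)}d\sigma,\qquad E_X:=\frac{\E M}{\sqrt d}.
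\end{equation}

For a single real sphere and fixed $p\geq3$, Subag \cite{Sub} derived explicit formulas for the limits of these quantities from the generalized Thouless--Anderson--Palmer (TAP) representation. In \cite{SubII} he extended them to a fixed number of real spheres with fixed degrees and positive limiting weights, under a convergence assumption which was later verified by Chen and Mourrat \cite{CM}. In this work none of the parameters is fixed.

To state the formulas, for $y>0$ let $\gamma_s=\gamma_s(y)$ be the positive root of $\gamma(y+\gamma)=\lambda_s/p_s$, and set
\begin{equation}\label{eq:ETheta}
E(y):=y+\sum_sp_s\gamma_s,\qquad \Theta(y):=\frac12\sum_s\lambda_s\log\Big(1+\frac y{\gamma_s}\Big)-\frac12yE(y).
\end{equation}
For $\eta\ge y$ let $q_s:=\eta/(\eta+\gamma_s)$ and $\nu(q):=\prod_sq_s^{p_s}$. Put $\beta=\beta(y,\eta):=\eta/\sqrt{\nu(q)}$ and define the TAP free energy
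\begin{equation}\label{eq:f}
f(y,\eta):=\beta E(y)\sqrt{\nu(q)}+\frac12\sum_s\lambda_s\log(1-q_s)+\frac{\beta^2}2\Big(1-\nu(q)-\sum_s(1-q_s)\partial_s\nu(q)\Big).
\end{equation}
We check in Section \ref{sec:calc} that for $p\ge3$ the function $\Theta$ has a unique zero $\ys>0$, and that $\eta\mapsto\beta(\ys,\eta)$ increases to infinity on $[\ys,\infty)$. We may thus define
\begin{equation}\label{eq:F}
\Es:=E(\ys),\qquad\beta_c:=\beta(\ys,\ys),\qquad
F(\beta):=\begin{cases}\beta^2/2,&\beta\le\beta_c,\\ f(\ys,\eta),&\beta=\beta(\ys,\eta),\ \eta\ge\ys.\end{cases}
\end{equation}
These are the formulas of \cite{Sub,SubII}, parametrized by $y$ and $\eta$. For one species, $\Theta(y)=0$ is the equation $p(1-q)\log(1-q)+pq-(p-1)q^2=0$ for $q=y/(y+\gamma_1)$.

The behavior of a general model is governed by
\[
\Delta:=\sum_s\lambda_s\log(p_s/\lambda_s)\in[0,\log p].
\]
Our two main results treat bounded and divergent $\Delta$.

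\begin{thm}[Bounded $\Delta$]\label{thm:1}
Fix $K<\infty$. As $d\to\infty$, uniformly over all models with $p\ge3$ and $\Delta\le K$,
\[
E_X-\Es\to0\qquad\text{and}\qquad\sup_{\beta\ge0}\frac{|F_X(\beta)-F(\beta)|}{1+\beta}\to0 .
\]
\end{thm}

The hypothesis allows unboundedly many species. It also allows species of vanishing weight whose degrees are so large that they change the limit.

When $\Delta\to\infty$, only the volume of $X$ matters. In the metric induced by $H$, which multiplies lengths in the $s$-th Grassmannian by $\sqrt{a_s}$, this volume is
\begin{equation}\label{eq:V}
V=\prod_s(\pi a_s)^{d_s/2}\prod_{j=1}^{k_s}\frac{\Gamma(\kappa j/2)}{\Gamma(\kappa(N_s-k_s+j)/2)}.
\end{equation}
Define the effective degree $\hat p:=dV^{2/d}/(2\pi e)$. We will see that $\log\hat p=\Delta+O(1)$.

\begin{thm}[Divergent $\Delta$]\label{thm:2}
Consider any sequence of models with $d\to\infty$, $\Delta\to\infty$ and $\log\Delta=o(d)$. Let $\Eb>1$ solve $\Eb^2-\log\Eb^2=1+\log\hat p$. Then $\E|M/\sqrt d-\Eb|=o(1/\Eb)$ and, uniformly in $\beta$,
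\begin{equation}\label{eq:F2}
F_X(\beta)=\begin{cases}\frac12\beta^2+o(1),&\beta\le\Eb,\\[2pt]
\beta\Eb-\frac12\Eb^2-\frac12\log(\beta/\Eb)+o(\beta/\Eb),&\beta\ge\Eb.\end{cases}
\end{equation}
\end{thm}

For $\beta$ of order $\Eb$ the free energy diverges like $\Delta$, and \eqref{eq:F2} determines it up to $o(1)$. Every sequence of models with $d\to\infty$, $p\geq3$ and $\log\log p=o(d)$ has a subsequence covered by one of the two theorems. Combining them, we obtain the formulas of \cite{Sub} uniformly in the degree.

\begin{cor}\label{cor}
Suppose that all species have the same parameters $(N,k,a)$, and that $k/N\to0$, $p\ge3$ and $\log\log p=o(d)$. Then $\Es$ and $F$ are those of the spherical pure $p$-spin model, and
\[
\sqrt{\log p}\,|E_X-\Es|\to0,\qquad\sup_{\beta\ge0}\frac{|F_X(\beta)-F(\beta)|}{1+\beta/\sqrt{\log p}}\to0 .
\]
\end{cor}

Here $\beta_c$ is of order $\sqrt{\log p}$. For a single real sphere we normalize by $d=N-1$. The usual normalization by $N$ gives the same conclusion when $\log p=o(N)$.

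An example with large rank is a skew-symmetric tensor of order $k\sim\alpha N$ with $\alpha\in(0,\frac12]$. Theorem \ref{thm:2} applies, and Stirling's formula in \eqref{eq:V} gives
\[
\hat p\sim N\sqrt e\;\alpha^{1+\frac{\alpha}{2(1-\alpha)}}(1-\alpha)^{1+\frac{1-\alpha}{2\alpha}}.
\]

We do not obtain rates of convergence. Nor do we extend the identification in \cite{Sub,SubII} of $q$ as the maximal multi-samplable overlap.

\subsection{The Kac--Rice approach}

The expression \eqref{eq:f} is the free energy of a band at overlap $\sqrt q$ around a critical point of energy $E(y)$, provided that the band is replica symmetric. This picture is taken from \cite{SubGibbs,Sub,SubII}. We justify it without the TAP representation or the Parisi formula.

For the upper bound, Jensen's inequality and the symmetry of the model give, for any configuration $\sigma$ and any $t\ge0$,
\begin{equation}\label{eq:tilt}
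\E\log Z_\beta\le t\,\E M+\log\E\big[Z_\beta e^{-tM}\big]=t\,\E M+\log\E e^{\beta\sqrt dH(\sigma)-tM}.
\end{equation}
In the last expectation $M$ may be replaced by anything smaller. For Theorem \ref{thm:1} we take the maximum over a band around $\sigma$ and apply the Kac--Rice formula on that band. For Theorem \ref{thm:2} we take the value of $H$ after one gradient step from $\sigma$. Both bounds turn out to be sharp, and neither needs convexity of the covariance.

For the lower bound we use the law of $H$ seen from its maximum. It involves the supremum $W$ of an auxiliary Gaussian field, which we take from Taylor, Takemura and Adler \cite{TTA}; see also \cite{AW}. The idea of turning an annealed count of global maxima into a lower bound comes from Huang and Sellke \cite{HS}. They also showed that, without an external field, lower deviations of the ground state energy of a spherical model are superexponentially unlikely. We prove such a bound for $W$ by Chatterjee's method for superconcentration \cite{Cha}, Lata\l a's interpolation \cite[Section 1.4]{TalBook}, and an inequality of Paouris and Valettas \cite{PV}.

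\subsection{Earlier related works}

For a fixed model on one sphere, the free energy is given by the formula of Crisanti and Sommers \cite{CS}, proved by Talagrand \cite{Tal} and Chen \cite{Chen}. Models with several species are in general not convex. Bates and Sohn \cite{BS} bounded the free energy of balanced models from below, and Chen and Mourrat \cite{CM} identified the limit for every fixed model on a product of spheres. Formulas for vector spins with a fixed number of components appear in \cite{ChenVec,CHI}. In these works, as in \cite{Sub,SubII}, the covariance function is fixed as the dimension grows. That pure models of large degree resemble the random energy model goes back to Derrida \cite{Der}. His picture accounts for \eqref{eq:F2} to leading order.

The ground state has also been studied by counting critical points. The first moment was computed in \cite{ABC} and the second in \cite{Sub2nd}, and the bipartite case was treated in \cite{McK,Kiv}. For fixed degree, $\Theta(y)$ is the annealed complexity at energy $E(y)$. In the language of tensors, $\max|H|$ is an injective norm. Dartois and McKenna \cite{DM,DM2} bounded it from above for real and complex tensors, including tensors of growing order. Dartois and Radpay \cite{DR} proved first moment upper bounds for skew-symmetric tensors, also for $k\sim\alpha N$, and conjectured that they are sharp. Theorem \ref{thm:2} shows that for $k\sim\alpha N$ the first moment threshold is attained up to $o(1/\sqrt{\log N})$.

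\section{The basic formulas}

Throughout, $c,C$ are positive constants. We freely use Gaussian concentration, the Sudakov--Fernique inequality and Dudley's bound. We also use the interpolation bound
\begin{equation}\label{eq:interp}
\Big|\E\log\int e^{H_1}-\E\log\int e^{H_2}\Big|\le\sup|C_1-C_2|
\end{equation}
for centered Gaussian fields $H_i$ with covariances $C_i$. The function $F_X$ is convex and $E_X$-Lipschitz, and $F_X(\beta)/\beta$ increases to $E_X$. By conditional Jensen's inequality, $\beta^2/2-F_X(\beta)$ is nonnegative and nondecreasing.

\subsection{Local coordinates}

We regard $H$ as a function on $S:=\{v(\sigma)\}$. This is an orbit of $\prod_sO(N_s)$ or $\prod_sU(N_s)$, whose action preserves the law of $H$. The map $S\to X$ is a Riemannian submersion whose fiber is one point, two points or a unit circle. Hence $n:=\dim S=d+\kappa-1$ and $V\le\Vol(S)\le2\pi V$.

Write $\sigma_s=\binom{U_s}{Y_s}$ with $U_s$ square, and let $o$ be the point with all $U_s=I$. When the $U_s$ are invertible, put $w_s:=\sqrt{a_s}\,Y_sU_s^{-1}$ and view $w=(w_s)$ as a vector in $\R^d$. In this standard chart the metric of $X$ is at most the Euclidean one, with equality at $0$, and the volume density is
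\begin{equation}\label{eq:dens}
\prod_s\det(I+w_s^*w_s/a_s)^{-\kappa N_s/2}\in[e^{-d|w|^2},1].
\end{equation}
Let $\hat w$ be the block diagonal matrix in which each $w_s/\sqrt{a_s}$ appears $a_s$ times. Then $\prod_s(\det U_s)^{a_s}=\omega e^{i\phi}$ for some phase $\phi$, where
\begin{equation}\label{eq:omega}
\omega:=\det(I+\hat w^*\hat w)^{-1/2},\qquad 1+|w|^2\le\omega^{-2}\le e^{|w|^2}.
\end{equation}
We have $H=\omega\Re(e^{i\phi}\sum_{j\ge0}P_j(w))$, with $P_j$ homogeneous of degree $j$. By the Cauchy--Binet formula the $P_j$ are independent, and $P_j$ is distributed as a combination of the $j\times j$ minors of $\hat w$ with i.i.d.\ standard normal coefficients in $\K=\R^\kappa$.

Near $o$ we use the coordinates $\xi=(w,\phi)$ on $S$, omitting $\phi$ if $\K=\R$. With $h:=H(o)$ and $g:=\nabla H(o)\in\R^n$,
\begin{equation}\label{eq:dec}
H=h\rho+\langle g,\ell\rangle+\Hp,\quad \rho=\omega\cos\phi,\quad\ell=\omega(e^{i\phi}w,\sin\phi),\quad \Hp=\omega\Re\Big(e^{i\phi}\sum_{j\ge2}P_j\Big).
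\end{equation}
The three terms extend continuously to $S$. The variables $h$ and $g$ are standard normal, and $h,g,\Hp$ are independent.

The matrix of $j\times j$ minors of $\hat w$ is a compression of $\hat w^{\otimes j}$. It is therefore $j$-Lipschitz on $\{|w|\le1\}$ in the Hilbert--Schmidt norm, and by the Sudakov--Fernique inequality,
\begin{equation}\label{eq:Pj}
\E\sup_{|w|\le1}|P_j(w)|\le Cj\sqrt d .
\end{equation}
Define the symmetric $d\times d$ matrix $A$ by $\langle w,Aw\rangle=2\Re P_2(w)$. For the same reason, $J\mapsto A$ is $C$-Lipschitz in the Hilbert--Schmidt norm, so $\Var(\tr A)\le Cd$. If $u>0$ and $A\le u$, then $\det(u-A)\le u^de^{-\tr A/u}$. Hence
\begin{equation}\label{eq:crude}
\E\big[\det(u-A)^2\ind\{A\le u\}\big]\le u^{2d}e^{Cd/u^2}.
\end{equation}

For a set $I$ of species, let $X_I$ be the corresponding product, $d_I$ its dimension, and $\Delta_I:=\sum_{s\in I}\lambda_s\log(p_s/\lambda_s)$. Since $\Gamma(x+m)/\Gamma(x)=m^me^{O(m)}$ for $\frac12\le x\le m$, \eqref{eq:V} gives $\Vol(X_I)=d^{-d_I/2}e^{d\Delta_I/2+O(d_I)}$. In particular $\log\hat p=\Delta+O(1)$. Comparing volumes by \eqref{eq:dens} and \eqref{eq:omega}, we get for $\epsilon\in(0,1)$:
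\begin{itemize}
\item[(N1)] $X_I$ has an $\epsilon$-net of at most $e^{d\Delta_I/2}(C/\epsilon)^{d_I}$ points;
\item[(N2)] $X_I$ contains at least $e^{d\Delta_I/2}(c\epsilon\sqrt{d_I/d})^{d_I}$ points whose vectors $v$ have pairwise inner products of modulus at most $\epsilon$.
\end{itemize}
For (N2), take a maximal such family and use $\{\omega>\epsilon\}\subset\{|w|<1/\epsilon\}$. All constants in this subsection are absolute.

\subsection{The field seen from its maximum}

Let $B$ be a compact $m$-dimensional manifold immersed in $S$, with the induced metric. For measurable $\Psi\ge0$, the Kac--Rice formula \cite{AW} reads
\begin{equation}\label{eq:KR}
\E\sum_{x:\nabla_BH(x)=0}\Psi(x,J)=(2\pi)^{-m/2}\int_B\E\big[|\det\nabla_B^2H(x)|\,\Psi(x,J)\,\big|\,\nabla_BH(x)=0\big]dx .
\end{equation}
Since $H$ is linear in $J$, this is the area formula for the map $(x,J)\mapsto J$ on the normal bundle of $B$, so no regularity of $\Psi$ is needed.

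Given $h=u$ and $g=0$, the field is $u\rho+\Hp$. Its Hessian at $o$ is $A-u$, with an extra eigenvalue $-u$ if $\K=\mathbb C$. The point $o$ is a global maximum if and only if
\[
W:=\sup_{x\in S\setminus\{o\}}\frac{\Hp(x)}{1-\rho(x)}\le u .
\]
In particular $A\le W$. The maximizer of $H$ in $S$ is almost surely unique, being a subgradient of the convex function $J\mapsto M$. Thus for any functional $\Psi\geq0$ invariant under the symmetry group,
\begin{equation}\label{eq:palm}
\E\Psi(H)=\frac{\Vol(S)}{(2\pi)^{(n+1)/2}}\int e^{-u^2/2}\,\E\big[u^{\kappa-1}\det(u-A)\ind\{W\le u\}\Psi(u\rho+\Hp)\big]du .
\end{equation}

\subsection{The functions $E$, $\Theta$ and $f$}\label{sec:calc}

Here we allow any $p\ge1$ and any positive weights with $\sum_s\lambda_s\le1$. Let $z_s:=\gamma_s/y$. Then $y^2p_sz_s(1+z_s)=\lambda_s$, so $z_s$ decreases from $\infty$ to $0$ as $y$ increases, and
\begin{equation}\label{eq:theta}
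\Theta(y)=\frac{y^2}2\Big(\sum_sp_s\theta(z_s)-1\Big),\qquad\theta(z):=z(1+z)\log(1+1/z)-z .
\end{equation}
With $t=1/(1+z)$,
\[
\theta(z)=(1-t)\sum_{j\ge0}\frac{t^j}{j+2}=\frac12-\sum_{j\ge1}\frac{t^j}{(j+1)(j+2)}.
\]
So $\theta$ increases from $0$ to $\frac12$. Since $\frac1{j+2}\ge\frac12(\frac23)^j$,
\begin{equation}\label{eq:theta0}
\theta(z)\ge\theta_0(z):=\frac{3z}{6z+2}>\frac z{1+2z}.
\end{equation}
If $p\ge3$, then $\Theta$ has a unique zero $\ys>0$. If $p\le2$, set $\ys:=0$. In both cases $\sum_sp_s\theta(z_s)\le1$ exactly when $y\ge\ys$.

For such $y$, using $\gamma_s'=-z_s/(1+2z_s)$ and \eqref{eq:theta0}, we find
\begin{equation}\label{eq:der}
E'(y)=1-\sum_sp_s|\gamma_s'|\in(0,1],\qquad\Theta'(y)=-yE'(y).
\end{equation}
With $G:=E-y=\sum_sp_s\gamma_s$, formula \eqref{eq:f} becomes
\begin{equation}\label{eq:f2}
f=\eta E-\frac12\sum_s\lambda_s\log\Big(1+\frac\eta{\gamma_s}\Big)+\frac12(\beta^2-\eta^2-\eta G).
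\end{equation}
The last two terms are controlled by
\begin{equation}\label{eq:aux}
1+\frac\eta{\gamma_s}=\frac{p_s}{\lambda_s}(y+\gamma_s)(\eta+\gamma_s),\qquad\eta^2+\eta G\le\beta^2\le\eta^2e^{G/\eta}.
\end{equation}
By \eqref{eq:theta0}, $\chi:=1-\frac12\sum_sp_s(1-q_s)$ lies in $(0,1]$. Direct computation gives
\begin{equation}\label{eq:deta}
\partial_\eta\log\beta=\frac\chi\eta,\qquad\partial_\eta\Big(\frac{\beta^2}2-f\Big)=(\eta-y)\chi,\qquad\Big(\frac{\beta^2}2-f\Big)\Big|_{\eta=y}=\Theta(y).
\end{equation}
Finally, by \eqref{eq:der}, for $\ys\le y\le\eta$,
\begin{equation}\label{eq:dy}
|\partial_y\log\beta|\le\frac1{2\eta},\qquad\Big|\partial_y\sum_s\lambda_s\log(1+\eta/\gamma_s)\Big|\le\eta .
\end{equation}

\section{Bounds for models of fixed degree}\label{sec:fixed}

In this section $\K,r,k_s,a_s$ are fixed and $p\ge1$. We will apply the results to a subset of the species, so we let $d\to\infty$ be a scale parameter with $d_s/d\to\lambda_s>0$ and $\Lambda:=\sum_s\lambda_s\le1$. The dimension of $X$ is now denoted by $d'$, while $Z_\beta$ is still defined using $\sqrt d$. The quantities $\Delta,\ys,\gamma_s,E,\Theta,G,\beta,q,f$ are computed from the limiting weights, at fixed $\eta\ge y>\ys$.

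\begin{prop}\label{prop}
For every $\epsilon>0$,
\begin{align}
\log\E e^{y\sqrt d\,M}&\le d\big(\Theta+yE+o(1)\big),\label{eq:a}\\
\log\E e^{\sqrt d(\beta H(o)-(\eta-y)M)}&\le d\big(\Theta+f-(\eta-y)E+o(1)\big),\label{eq:b}\\
\log\P\{\log Z_\beta\ge d(f-\epsilon)\}&\ge d\big(\Theta-o(1)\big).\label{eq:c}
\end{align}
\end{prop}

The proposition is proved in Section \ref{sec:pfprop}, using the following three lemmas. Call a random variable $\mathcal R$ \emph{negligible} if $\E e^{C|\mathcal R|}=e^{o(d)}$ for every fixed $C$. If $Y$ is centered Gaussian with variance $O(d)$ and $\mathcal R$ is negligible, then by H\"older's inequality
\begin{equation}\label{eq:holder}
\E e^{Y+\mathcal R}\le e^{\frac12\Var Y+o(d)}.
\end{equation}

\begin{lem}\label{lem:det}
(i) Let $L_s$ be centered Gaussian Hermitian $k_s\times k_s$ matrices with bounded variances, and let $L$ act by $w_s\mapsto w_sL_s$. There is a negligible $\mathcal R$ such that, on $\{A\le L\}$,
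\[
V(2\pi)^{-d'/2}\det(L-A)\le\exp\Big\{d\Big(\Theta+\frac{E^2}2-GE\Big)+\sqrt d\sum_sa_s\gamma_s\tr L_s+\mathcal R\Big\}.
\]
(ii) Fix $\epsilon>0$. Outside an event of probability $o(1)$, the inequality $A\le(E-\epsilon)\sqrt d$ implies
\[
V(2\pi)^{-d'/2}\det(E\sqrt d-A)\ge e^{d(\Theta+E^2/2-\epsilon)}.
\]
\end{lem}

\begin{lem}\label{lem:tail}
$W$ is a $C$-Lipschitz function of $J$, and for every $\epsilon>0$,
\[
\frac1d\log\P\{W\le\E W-\epsilon\sqrt d\}\to-\infty .
\]
\end{lem}

\begin{lem}\label{lem:band}
Fix $\epsilon>0$. With probability tending to one, for all $u\ge E\sqrt d$,
\[
\log\int e^{\beta\sqrt d(u\rho+\Hp)}d\sigma\ge d(f-\epsilon).
\]
\end{lem}

\subsection{Proof of Lemma \ref{lem:det}}

The covariance of $A$ is
\[
\E\langle w,Aw\rangle\langle w',Aw'\rangle=2\Re\Big[\Big(\sum_s\tr w_s^*w_s'\Big)^2-\sum_sa_s^{-1}\tr\big((w_s^*w_s')^2\big)\Big].
\]
It is invariant under multiplying each $w_s$ on either side by orthogonal or unitary matrices. Hence $\E\psi(A)$ is a scalar on each species block for any function $\psi$, and $D\mapsto\E ADA$ preserves such block scalar matrices. Apart from $O(1)$ entries per row, an entry of $A$ has variance $1-1/a_s$ if its two indices lie in the same column of $w_s$, and variance $1$ otherwise. So for $D=\oplus_sD_s$, the matrix $\E ADA/d$ equals $\sum_t\lambda_tD_t-\lambda_sD_s/p_s+o(1)$ on block $s$.

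We use the following result from \cite[Section 2]{BBvH}. Let $A_0$ be centered Gaussian symmetric matrices such that $\|\E A_0^2\|$ is bounded and the covariance matrix of the entries tends to $0$ in operator norm. Then for $\operatorname{Im}\zeta>0$, $\E(\zeta-A_0)^{-1}$ is within $o(1)$ in norm of the solution of $D^{-1}=\zeta-\E A_0DA_0$ with $\operatorname{Im}D<0$.

Take $A_0=A/\sqrt d$. The mean spectral measure of $A_0$ on block $s$ then converges to a compactly supported measure $\mu_s$. For large $\zeta$, the Stieltjes transforms of the $\mu_s$ are the unique small solution of
\[
1/D_s=\zeta-\sum_t\lambda_tD_t+\lambda_sD_s/p_s .
\]
This system is solved by $\zeta=E(y)$ and $D_s=1/(y+\gamma_s)$, for which $\lambda_sD_s=p_s\gamma_s$. Since $E'>0$ on $(\ys,\infty)$, these formulas continue the Stieltjes transforms analytically along $(E(\ys+),\infty)$. The top of the support of a measure is a singularity of its Stieltjes transform. Therefore the $\mu_s$ are supported in $(-\infty,E(\ys+)]$, and
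\[
\lambda_s\int\frac{d\mu_s(x)}{E-x}=p_s\gamma_s .
\]
Let $\Phi:=\sum_s\lambda_s\int\log(E-x)d\mu_s$. Then $\partial_y\Phi=GE'$, so $\Phi-E^2/2-\Theta$ is constant in $y$ by \eqref{eq:der}. Letting $y\to\infty$ shows that the constant is $-(\Lambda+\Delta)/2$. By \eqref{eq:V} and Stirling's formula,
\begin{equation}\label{eq:VPhi}
V(d/2\pi)^{d'/2}e^{d\Phi}=e^{d((\Lambda+\Delta)/2+\Phi)+o(d)}=e^{d(\Theta+E^2/2)+o(d)}.
\end{equation}

If $\psi$ is Lipschitz and $D$ is deterministic with bounded norm, then $\tr(\psi(A_0)D)$ is an $O(1)$-Lipschitz function of $J$. In particular the empirical spectral measure converges in probability. Since $\log(E-x)$ is continuous and bounded below on $x\le E-\epsilon$, part (ii) follows from \eqref{eq:VPhi}.

For (i), take a smooth positive $\psi$, constant near $\pm\infty$, which equals $1/(E-x)$ on the supports of the $\mu_s$. Put $B=\psi(A_0)$. Concavity of $\log\det$ gives, on $\{A\le L\}$,
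\[
\log\det\frac{L-A}{\sqrt d}\le\tr B\Big(\frac L{\sqrt d}-E\Big)+\big[\tr B(E-A_0)-d'\big]-\log\det B .
\]
Replacing the functions of $A_0$ by their means turns the right-hand side into
\[
\sqrt d\sum_s(a_s\gamma_s+o(1))\tr L_s-dGE+d\Phi+o(d).
\]
The error is $\Xi_0+d^{-1/2}\sum_i\Xi_il_i$, where the $l_i$ are the finitely many coordinates of the $L_s$, and the $\Xi_i$ are centered $O(1)$-Lipschitz functions of $J$. All these variables are uniformly sub-Gaussian, so the error is negligible. So are the terms $o(\sqrt d)\tr L_s$. Now use \eqref{eq:VPhi}.\qed

\subsection{Proof of Lemma \ref{lem:tail}}

Write $Y_s=\tau_sB_s$, where $B_s=(I-U_s^*U_s)^{1/2}$ and $\tau_s$ is a frame in $\K^{N_s-k_s}$. For two configurations put $R_s=\tau_s^*\tau_s'$. The covariance of $\Hp$ is the real part of the sum of the terms of degree at least two in $R$ of
\begin{equation}\label{eq:covperp}
\prod_s\det(U_s^*U_s'+B_sR_sB_s')^{a_s}.
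\end{equation}
Also $1-\rho\ge\frac12\max_s\|B_s\|^2$. Write $\Hp/(1-\rho)=J\cdot t(U,\tau)$, with the real inner product, and let $\mathcal T$ be the set of the vectors $t(U,\tau)$. It follows that $t\cdot t'$ is a polynomial in the real coordinates of $R$, with bounded coefficients and no terms of degree below two. In particular $\mathcal T$ is bounded, which proves the first claim.

The set $\mathcal T$ is invariant under the group $\mathcal K$ which rotates the $\tau_s$. The coordinates of a uniform unit vector in $\K^{N_s-k_s}$ are sub-Gaussian at scale $d^{-1/2}$. So for Haar distributed $O\in\mathcal K$ and some $c_0>0$,
\begin{equation}\label{eq:haar}
\E_O\,e^{c_0d|t\cdot Ot'|}\le C\qquad\text{for all }t,t'\in\mathcal T .
\end{equation}
For fixed $\tau$, the vectors $t(U,\tau)$ lie in a subspace of bounded dimension. Moreover $|t(U,\tau)-t(U,\tau')|^2\le C\|\tau-\tau'\|$. Hence $\mathcal T$ has a $\delta$-net $\mathcal N$ of size at most $(C/\delta)^{Cd}$. By Dudley's bound we can fix $\delta$ so that $\E\max_{\mathcal N}J\cdot t\ge\E W-\epsilon\sqrt d/4$.

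Let $\pi$ be the average over $O\in\mathcal K$ of the uniform measures on $O\mathcal N$, and set
\[
\widetilde W:=\frac1{\alpha\sqrt d}\log\int e^{\alpha\sqrt d\,J\cdot t}d\pi(t)\le W .
\]
By Jensen's inequality, $\E\widetilde W\ge\E\max_{\mathcal N}J\cdot t-\log|\mathcal N|/(\alpha\sqrt d)$. This is at least $\E W-\epsilon\sqrt d/2$ for a large fixed $\alpha$. By \cite{PV}, any convex square integrable function $\widetilde W$ of a Gaussian vector satisfies
\[
\P\big\{\widetilde W\le\E\widetilde W-x(\Var\widetilde W)^{1/2}\big\}\le e^{-cx^2}\qquad\text{for }x>1,
\]
with an absolute $c$. It therefore suffices to show that $\Var\widetilde W\to0$.

Let $J^x$ be a copy of $J$ with correlation $x\in[0,1]$. Given $(J,J^x)$, independently sample $t_1,t_2$ from the Gibbs measure proportional to $e^{\alpha\sqrt dJ\cdot t}d\pi$, and $t_1',t_2'$ from that of $J^x$. The four variables $Q_{ij}=t_i\cdot t_j'$ have the same law. Put $\varphi(x,l):=\E e^{ld|Q_{11}|}$ for $l>0$. Gaussian integration by parts gives
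\[
\partial_x\varphi=\alpha^2d\,\E\big[e^{ld|Q_{11}|}(Q_{11}-Q_{12}-Q_{21}+Q_{22})\big]\le4\alpha^2\partial_l\varphi .
\]
Here we used the rearrangement inequality $\E|Q_{ij}|e^{ld|Q_{11}|}\le\E|Q_{11}|e^{ld|Q_{11}|}$. So $\varphi(x,c_0-4\alpha^2x)$ is nonincreasing in $x$. At $x=0$ it is bounded, by \eqref{eq:haar} and the invariance of $\pi$. Consequently $\E|Q_{11}|\le C/d$ at $x_0:=c_0/(8\alpha^2)$, which we may assume is less than $1$.

By the Hermite expansion,
\[
\E Q_{11}=\E\,\nabla\widetilde W(J)\cdot\nabla\widetilde W(J^x)=\sum_{j\ge0}b_jx^j,\qquad\Var\widetilde W=\sum_{j\ge0}\frac{b_j}{j+1},
\]
where $b_j\ge0$ and $\sum_jb_j\le C$. Each $b_j$ is at most $Cx_0^{-j}/d$, so the variance tends to zero.\qed

\subsection{Proof of Lemma \ref{lem:band}}

Under $d\sigma$, the $U_s$ and $\tau_s$ are independent and the $\tau_s$ are uniform. Recall that for fixed $k$ and large $m$, the top $k\times k$ block $R$ of a uniform frame in $\K^m$ has density
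\begin{equation}\label{eq:corner}
m^{O(1)}\det(I-R^*R)^{\kappa(m-2k+1)/2-1}\qquad\text{on }\{\|R\|<1\}.
\end{equation}

First take $U_s=\sqrt{q_s}I$. Then $\beta\rho=\eta$ and $\beta^2\Var\Hp=\beta^2-\eta^2-\eta G$. Let $x_1,\dots,x_p$ list the singular values of the $R_s$, those of $R_s$ repeated $a_s$ times. Write $\gamma_i,z_i$ for the values attached to the species of $i$, and $e_j$ for the elementary symmetric polynomials. The trace of an exterior power of a matrix is bounded by its trace norm. Thus \eqref{eq:covperp}, the identity $(1-q_s)/q_s=\gamma_s/\eta$, and $\eta\ge y$ give
\begin{align*}
\beta^2\,\E\Hp(U,\tau)\Hp(U,\tau')&\le\eta^2\sum_{j\ge2}e_j\big((\gamma_ix_i/\eta)_i\big)\le y^2\sum_{j\ge2}e_j\big((z_ix_i)_i\big)\\
&\le-\frac{y^2}2\sum_iz_i(1+z_i)\log(1-x_i^2)=-\sum_s\frac{\lambda_s}{2k_s}\log\det(I-R_s^*R_s).
\end{align*}
The third inequality is Lemma \ref{lem:ineq} in the Appendix, which applies since $\sum_i\theta(z_i)\le1$.

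The left-hand side is also at most $\beta^2$. So for $\delta\in(0,1)$ it is at most $\delta\beta^2$ plus $1-\delta$ times the right-hand side. Since $d\lambda_s/k_s\sim\kappa N_s$, \eqref{eq:corner} shows that $Z(U):=\int e^{\beta\sqrt d\Hp(U,\tau)}d\tau$ satisfies $\E Z(U)^2\le e^{o(d)}(\E Z(U))^2$. The Paley--Zygmund inequality and Gaussian concentration yield
\[
\E\log Z(U)\ge\tfrac d2(\beta^2-\eta^2-\eta G)-o(d).
\]

Now let $\mathcal U:=\{U:\max_s\|U_s-\sqrt{q_s}I\|\le\delta\}$ for small $\delta$. By \eqref{eq:interp}, the last bound holds on $\mathcal U$ with an extra error $C\delta d$. On $\mathcal U$ we also have $\beta\rho\ge\eta-C\delta$. By \eqref{eq:corner}, the probability of $\mathcal U$ is at least $e^{-C\delta d}\prod_s(1-q_s)^{d_s/2}$ for large $d$. Restrict the integral in the lemma to $\mathcal U$ and apply Jensen's inequality in $U$. The average of $\log Z(U)$ over $\mathcal U$ is $\beta\sqrt d$-Lipschitz in $J$, so it concentrates. In view of \eqref{eq:f2}, the lemma follows by taking $\delta$ small.\qed

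\subsection{Proof of Proposition \ref{prop}}\label{sec:pfprop}

For \eqref{eq:a}, use \eqref{eq:palm} and write the integral in $u$ as an expectation over $h$. Lemma \ref{lem:det}(i) with $L_s=hI$ gives
\[
\E e^{y\sqrt dM}\le e^{d(\Theta+E^2/2-GE)}\,\E e^{\sqrt d(y+G)h+\mathcal R}.
\]
Since $y+G=E$, the bound follows from \eqref{eq:holder}.

For \eqref{eq:b}, we may replace $o$ by any configuration $\sigma$. Consider the band
\[
B:=\big\{x:\ x_s=\sqrt{q_s}\,\sigma_s+\sqrt{1-q_s}\,\tau_s,\ \ \tau_s\text{ a frame orthogonal to }\sigma_s\big\}.
\]
Since $M\ge\max_BH$ and $\eta\ge y$, the expectation in \eqref{eq:b} is at most
\begin{equation}\label{eq:sum}
\E\sum_xe^{\sqrt d(\beta H(\sigma)-(\eta-y)H(x))},
\end{equation}
where the sum runs over the local maxima of $H$ on $B$. The stabilizer of $\sigma$ acts transitively on $B$, so the integrand in \eqref{eq:KR} is constant. We evaluate it in coordinates where $x=o$ and, in blocks of $k_s$, $k_s$ and $N_s-2k_s$ rows,
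\[
\sigma_s=(\sqrt{q_s}I;\ \sqrt{1-q_s}I;\ 0),\qquad\tau_s=(\sqrt{1-q_s}I;\ -\sqrt{q_s}I;\ 0).
\]
Let $g_s'$ and $g_s''$ be the parts of $g$ in the second and third blocks, and let $K_s$ be the Hermitian part of $g_s'$. Put $\zeta_s:=(1-q_s)/q_s=\gamma_s/\eta$.

The tangent space of $B$ has two orthogonal parts. The first has bounded dimension and consists of the variations $\tau_s\Omega_s$ of $\tau_s$, with $\Omega_s$ skew-Hermitian. The derivatives of $H$ in these directions involve only $\partial_\phi H(o)$ and, nondegenerately, the skew-Hermitian parts of the $g_s'$. The second part is parametrized by $w_s\in\K^{(N_s-2k_s)\times k_s}$, through points of $B$ of the form
\[
x_s(w)=\Big(I-\frac{w_s^*w_s}{2a_s};\ \frac{w_s^*w_s}{2a_s\sqrt{\zeta_s}};\ \frac{w_s}{\sqrt{a_s}}\Big)+O(|w|^3).
\]
The derivatives in these directions are the $g_s''$. Thus $B$ is immersed, and conditioning on $\nabla_BH(x)=0$ does not affect the law of $(h,(K_s),\Hp)$. In the second part the metric is $a_s(1-q_s)$ times that of the frames $\tau_s$. Hence $\Vol(B)=e^{o(d)}V\prod_s(1-q_s)^{d_s/2}$.

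By \eqref{eq:dec}, the restriction of $-\nabla_B^2H$ to the second part is $L-A'$, where
\[
L_s=hI-(a_s\zeta_s)^{-1/2}K_s
\]
and $A'$ is the matrix $A$ of the model with $N_s$ replaced by $N_s-k_s$. At a local maximum, Fischer's inequality bounds $|\det\nabla_B^2H|$ by $\det(L-A')$ times the $O(1)$ remaining diagonal entries. These are Gaussian with bounded variance, so their product is at most the exponential of a negligible variable. Moreover, by \eqref{eq:dec},
\[
\beta H(\sigma)=\eta h+\eta\sum_s\sqrt{a_s\zeta_s}\,\tr K_s+\beta\Hp(\sigma).
\]
Since $\eta\zeta_s=\gamma_s$, the matrices $K_s$ cancel from the exponent given by Lemma \ref{lem:det}(i):
\[
\beta H(\sigma)-(\eta-y)h+\sum_sa_s\gamma_s\tr L_s=Eh+\beta\Hp(\sigma).
\]
This variable has variance $E^2+\beta^2-\eta^2-\eta G$. By \eqref{eq:holder}, $1/d$ times the logarithm of \eqref{eq:sum} is at most
\[
\Theta+E^2-GE+\frac12\sum_s\lambda_s\log(1-q_s)+\frac12(\beta^2-\eta^2-\eta G)+o(1).
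\]
As $E^2-GE=yE$, this is \eqref{eq:b}.

For \eqref{eq:c}, we first bound $W$. Apply \eqref{eq:a} at some $y'\in(\ys,y)$. Since $\Theta(y')\le0$, Jensen's inequality gives $\E M\le(E(y')+o(1))\sqrt d$. We have $\P\{M\le\E M+2\}\ge\frac12$. On the other hand, use \eqref{eq:palm}, the Cauchy--Schwarz inequality and \eqref{eq:crude} at $u=E\sqrt d$. They bound this probability by $e^{Cd}\,\P\{W\le\E M+2\}^{1/2}$. Lemma \ref{lem:tail} therefore forces $\E W\le\E M+o(\sqrt d)$.

Since $E(y')<E$ and $W$ is Lipschitz, for small $\epsilon$ we have $A\le W\le(E-\epsilon)\sqrt d$ with probability tending to one. Restrict the integral in \eqref{eq:palm} to $u\in[E\sqrt d,E\sqrt d+1]$. Lemmas \ref{lem:det}(ii) and \ref{lem:band} give
\[
\P\{\log Z_\beta\ge d(f-\epsilon)\}\ge e^{d(\Theta-\epsilon-o(1))}.
\]
The event only shrinks as $\epsilon$ decreases, so \eqref{eq:c} follows.\qed

\section{Proof of Theorem \ref{thm:1}}

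It is enough to show that any sequence of models with $d\to\infty$, $p\ge3$ and $\Delta\le K$ has a subsequence along which the conclusion holds. Since $\gamma_s\le1$, the equation $\Theta(\ys)=0$ and \eqref{eq:aux} give $\ys^2\le K+2\log(1+\ys)$. By \eqref{eq:theta0}, $\gamma_s\le\theta(z_s)(2\gamma_s+y)$, so $G\le2+y$ for $y\geq\ys$. Thus $\ys$ and $\Es$ are bounded. We may assume that $\K$ is fixed and that $\ys\to y_0\ge0$.

For an integer $T>e^K$, call a species \emph{large} if $p_s/\lambda_s\le T$, and let $I$ be the set of the other species. Then $d_I/d\le K/\log T<1$. The large species have total degree at most $T$ and weights at least $1/T$. By a diagonal argument, we may assume that for each $T$ they eventually form a model as in Section \ref{sec:fixed}. We mark its quantities by the subscript $L$. Removing species decreases the sum in \eqref{eq:theta}, so the threshold $\ys$ of this model is at most $y_0$.

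Fix $\eta>y>y_0$. Write $\err$ for any quantity that tends to zero as $d\to\infty$, then $T\to\infty$, and then $\epsilon\to0$. We have $\sum_{s\in I}p_s\gamma_s\le d_I/(dy)$. Together with \eqref{eq:aux}, this shows that at $(y,\eta)$,
\begin{equation}\label{eq:split}
E=E_L+\err,\quad\beta=\beta_L+\err,\quad\Theta=\Theta_L+\tfrac12\Delta_I+\err,\quad f=f_L-\tfrac12\Delta_I+\err .
\end{equation}

We start with the upper bounds. By (N1) for all species, $S$ has $\delta$-nets of size at most $e^{Kd/2}(C/\delta)^{d+1}$. Dudley's bound gives
\[
\E\sup_{|x-x'|\le\epsilon}|H(x)-H(x')|\le\err\sqrt d .
\]
Freeze the species in $I$ at the points of the $\epsilon$-net of $X_I$ from (N1), allowing both signs of $H$. This produces at most $e^{d(\Delta_I/2+\err)}$ dependent copies of the large model. The largest of their maxima has mean at least $\E M-\err\sqrt d$. Jensen's inequality and \eqref{eq:a} give
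\begin{equation}\label{eq:Eup}
E_X\le E_L+\frac{\Theta_L+\Delta_I/2}y+\err\le E+\err,
\end{equation}
because $\Theta\le0$. In particular the $F_X$ are uniformly Lipschitz.

Next use \eqref{eq:tilt} at $\beta_L$, with $t=(\eta-y)\sqrt d$. In the exponent, bound $M$ from below by the maximum over the large species, the others being frozen at $\sigma$. By \eqref{eq:b}, \eqref{eq:split} and \eqref{eq:Eup},
\begin{equation}\label{eq:Fup}
F_X(\beta)\le(\eta-y)(E_X-E_L)+\Theta_L+f_L+\err\le f+\err .
\end{equation}

For the lower bound, choose $m=e^{d(\Delta_I/2+\err)}$ points as in (N2). Let $Z^1,\dots,Z^m$ be the partition functions at $\beta_L$ of the corresponding copies of the large model. Averaging over the symmetry group of $X_I$ and using Jensen's inequality,
\[
dF_X(\beta_L)\ge\E\log\sum_iZ^i-\log m .
\]
The covariances between different copies are at most $\epsilon$ in modulus. By \eqref{eq:interp}, we may make the copies independent at a cost of $\epsilon\beta_L^2d$. Then \eqref{eq:c} gives
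\[
\P\Big\{\log\sum_iZ^i\ge d(f_L-\epsilon)\Big\}\ge\tfrac12\min\big\{1,me^{d(\Theta_L-o(1))}\big\}\ge e^{d(\Theta-|\err|)}.
\]
The variable $\log\sum_iZ^i$ is $\beta_L\sqrt d$-Lipschitz. Gaussian concentration and \eqref{eq:split} now yield
\begin{equation}\label{eq:Flow}
F_X(\beta)\ge f-\beta\sqrt{2|\Theta|}+\err .
\end{equation}

Apart from $\err$, the bounds \eqref{eq:Eup}--\eqref{eq:Flow} do not involve $T$ or $\epsilon$. So they hold with $o(1)$ in place of $\err$. By \eqref{eq:der} and \eqref{eq:dy}, the functions $E,\Theta,\beta,f$ are Lipschitz in $y\in[\ys,\eta]$, uniformly along the sequence. Letting $y\downarrow y_0$, we conclude that $E_X\le\Es+o(1)$ and
\[
F_X(\beta(\ys,\eta))-F(\beta(\ys,\eta))\to0\qquad\text{for each }\eta>y_0 .
\]

Both $\beta^2/2-F_X(\beta)$ and $\beta^2/2-F(\beta)$ are nonnegative and nondecreasing. By \eqref{eq:deta}, the second vanishes at $\eta=\ys$ and its derivative in $\eta$ is at most $\eta$. Using a finite grid of values of $\eta$, we get $F_X-F\to0$ uniformly on bounded intervals of $\beta$.

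Finally, \eqref{eq:f2} and \eqref{eq:aux} give $F(\beta)=\beta\Es+O(\log\beta)$ as $\beta\to\infty$, uniformly along the sequence. For $\beta\ge\beta_1$,
\[
F_X(\beta_1)/\beta_1\le F_X(\beta)/\beta\le E_X\le\Es+o(1).
\]
Taking $\beta_1$ large completes the proof.\qed

\section{Proof of Theorem \ref{thm:2}}

Put $u:=\Eb\sqrt d$ and $Q(x):=V(2\pi)^{-d/2}x^de^{-x^2/2}$. By assumption $\Eb\to\infty$ and $\log u=o(d)$. The definition of $\Eb$ says that $Q(u)=1$. The function $Q$ is log-concave, and for fixed $t\in\R$,
\begin{equation}\label{eq:Q}
Q(u+td/u)=e^{-td+o(d)} .
\end{equation}

We begin with the ground state. By \eqref{eq:palm} and \eqref{eq:crude}, the density of $M$ at $x\ge\sqrt d$ is at most $CxQ(x)$. Hence
\begin{equation}\label{eq:Mup}
\E(M-u)_+=o(d/u).
\end{equation}
For the converse, let $\epsilon:=\Eb^{-3}$ and bound the ratio defining $W$ in three regions.

On $\{\rho\ge0.9\}$, \eqref{eq:omega} gives $|w|\le\frac12$ and $1-\rho\ge c|w|^2$. The ratio is at most $C\sum_{j\ge2}2^{-j}\sup_{|w|\le1}|P_j|$. By \eqref{eq:Pj}, this has mean at most $C\sqrt d$.

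On $\{\epsilon\le\rho\le0.9\}$ we have $|w|\le1/\epsilon$, so this region has $\delta$-nets of size at most $(C/\epsilon\delta)^{d+1}$. By Dudley's bound, the supremum of $|\Hp|$ over it has mean at most $C\sqrt{d\log(1/\epsilon)}=o(u)$.

On $\{\rho\le\epsilon\}$ the ratio is at most $\max\Hp/(1-\epsilon)$. By Jensen's inequality $\E\max\Hp\le\E M$. The median of a convex function of a Gaussian vector is at most its mean \cite{Kw}. So $\max\Hp\le\E M$ with probability at least $\frac12$.

Also $\E\|A\|\le C\sqrt d$ by \eqref{eq:Pj}. Altogether, with probability at least $\frac13$,
\[
W\le u_1:=\max\{\E M/(1-\epsilon),\,u/2\}\qquad\text{and}\qquad\|A\|\le C\sqrt d .
\]
By \eqref{eq:palm}, the density of $M$ at any $x\ge u_1$ is at least $e^{-o(d)}Q(x)$. Its integral is at most $1$, so \eqref{eq:Q} forces $u_1\ge u-o(d/u)$. Since $\epsilon u=o(d/u)$, we get $\E M\ge u-o(d/u)$. With \eqref{eq:Mup} this gives $\E|M-u|=o(d/u)$, which is the first assertion.

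Now let $b:=\beta\sqrt d\ge u$ and $\varrho:=\sqrt{d/(ub)}\le1/\Eb$. All error terms below are uniform in $b$. By \eqref{eq:omega} and \eqref{eq:dec}, for $|\xi|\le\varrho$,
\begin{equation}\label{eq:local}
\rho\ge\rho_0:=1-\varrho^2/2,\qquad\langle\ell,\xi\rangle\ge\rho|\xi|^2,\qquad\Var\Hp\le\sum_{j\ge2}\frac{|w|^{2j}}{j!}\le\varrho^4 .
\end{equation}

For the upper bound, use \eqref{eq:tilt} with $\sigma=o$ and $t=b-u$. In the exponent, bound $M$ from below by the value of $H$ at $\xi=\varrho g/|g|$. Integrating over $h$ and $\Hp$ and using \eqref{eq:local},
\[
\log\E\big[e^{bh-tM}\,\big|\,g\big]\le\frac{u^2}2+\frac{ut\varrho^2}2+t^2\varrho^4-\rho_0t\varrho|g| .
\]
Here $t^2\varrho^4\le d^2/u^2=o(d)$. Since $-|g|^2/2\le u^2\varrho^2/2-u\varrho|g|$,
\[
\E e^{-\rho_0t\varrho|g|}\le\frac{e^{u^2\varrho^2/2}}{(2\pi)^{n/2}}\int_{\R^n}e^{-\rho_0b\varrho|x|}dx=e^{u^2\varrho^2/2-d/2+o(d)}\Big(\frac ub\Big)^{n/2}.
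\]
We have $(ut+u^2)\varrho^2=d$ and $t\,\E M=tu+o(db/u)$. Summing up,
\[
\E\log Z_\beta\le\mathcal F+o(db/u),\qquad\mathcal F:=bu-\frac{u^2}2-\frac d2\log\frac bu .
\]

For the lower bound, fix $\delta\in(0,1)$ and consider the field $x\rho+\Hp$ with $|x-u|\le\delta d/u$. Let $Y$ be the Lebesgue average of $\Hp$ over $\{|\xi|\le\varrho\}$. It is centered Gaussian with variance at most $\varrho^4$. Restrict the partition function to this ball. By \eqref{eq:dens}, \eqref{eq:local} and Jensen's inequality, its logarithm is at least
\[
\frac d2\log\frac{2\pi e}{ub}-\log V+b\rho_0x+bY-o(db/u)\ge\mathcal F+bY-(\delta+o(1))\frac{db}u .
\]
Here we used $\log(ub)=o(db/u)$ and $Q(u)=1$.

If $Y\ge-C_1\sqrt d\varrho^2$ for a constant $C_1$, then $bY\ge-C_1d/\Eb=-o(d)$. So by \eqref{eq:palm}, \eqref{eq:crude}, \eqref{eq:Q} and the Cauchy--Schwarz inequality, for large $d$,
\[
\P\big\{|M-u|\le\delta d/u,\ \log Z_\beta<\mathcal F-2\delta db/u\big\}\le e^{2d}\,\P\{Y<-C_1\sqrt d\varrho^2\}^{1/2}.
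\]
This tends to zero for large $C_1$, and so does $\P\{|M-u|>\delta d/u\}$. Thus the median of $\log Z_\beta$ is at least $\mathcal F-2\delta db/u$. As $\log Z_\beta$ is convex in $J$, the same is true of its mean. This proves \eqref{eq:F2} for $\beta\ge\Eb$. For $\beta\le\Eb$,
\[
0\le\beta^2/2-F_X(\beta)\le\Eb^2/2-F_X(\Eb)=o(1),
\]
which completes the proof.\qed

\subsection{Proof of Corollary \ref{cor}}

For identical species $p_s/\lambda_s=p$. So $\Delta=\log p$, and \eqref{eq:F} is the formula for a single species of degree $p$. Passing to subsequences, we may assume that $p$ is bounded or that $p\to\infty$. In the first case Theorem \ref{thm:1} applies. In the second Theorem \ref{thm:2} applies, and $\hat p/p\to1$ by \eqref{eq:V}, Stirling's formula and $k/N\to0$. It remains to compare \eqref{eq:F} with \eqref{eq:F2} as $p\to\infty$.

At $y=\ys$ we have $p\theta(z)=1$. Since $\theta(z)/z\to\infty$ as $z\to0$, it follows that $pz\to0$ and $\ys\to\infty$. Thus $G=1/(\ys+\gamma)\sim1/\Es$. The equation $\Theta(\ys)=0$ reads $\Es^2-G\Es=\log p+2\log(\ys+\gamma)$. Hence $\Es^2-\log\Es^2=1+\log p+o(1)$, and $\Es=\Eb+o(1/\Eb)$.

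Uniformly in $\eta\ge\ys$, \eqref{eq:aux} gives $0\le\beta^2-\eta^2-\eta G\le G^2$, and so $\beta=\eta+G/2+O(G^2/\eta)$. Therefore, for $\beta\ge\beta_c$,
\[
F(\beta)=\beta\Es-\tfrac12-\tfrac12\log(p\beta\Eb)+o(1)=\beta\Eb-\tfrac12\Eb^2-\tfrac12\log(\beta/\Eb)+o(\beta/\Eb).
\]
Lastly, $\beta_c=\Eb+o(1)$, and the two expressions in \eqref{eq:F2} differ by $o(1)$ between $\beta_c$ and $\Eb$.\qed

\section*{Appendix: an elementary inequality}

\begin{lem}\label{lem:ineq}
If $z_1,\dots,z_p>0$ and $\sum_i\theta_0(z_i)\le1$, then for all $x\in[0,1)^p$,
\[
\prod_i(1+z_ix_i)-1-\sum_iz_ix_i\le-\frac12\sum_iz_i(1+z_i)\log(1-x_i^2).
\]
\end{lem}

\begin{proof}
For $z>0$ and $x\in(0,1)$, put $t=zx$ and
\[
v_z(x):=\frac{x(1+xt)}{(1-x^2)(1+t)},\qquad\psi_z(x):=(1+t)^2(1+v_z(x)).
\]
Both functions increase in $x$, and $\psi_z(0+)=1$. Let $\mu_0:=(5/3)^3$. We claim that
\begin{equation}\tag{A.1}\label{eq:A1}
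\log(1+t)<\theta_0(z)\log\psi_z(x)\qquad\text{if }\psi_z(x)\le\mu_0 .
\end{equation}
Since $1/\theta_0(z)=2+2x/(3t)$, we must show that $\log(1+v_z)>\frac{2x}{3t}\log(1+t)$. Here $t\le\sqrt{\mu_0}-1<6/5$. We have
\[
\log(1+v_z)\ge\frac{2v_z}{2+v_z}\ge\frac{2x}{x+2(1+t)(1-x^2)}\ge\frac{2x}{2t+17/8}.
\]
The function $3t/\log(1+t)=3\int_0^1(1+t)^ada$ is concave. It exceeds $2t+17/8$ at $t=0$, and also at $t=6/5$, where $3.6/\log2.2>4.56>4.525$. So it does on all of $[0,6/5]$, which proves \eqref{eq:A1}.

If $\psi_z(x)>\mu_0$, apply \eqref{eq:A1} at the point where $\psi_z=\mu_0$ and use the monotonicity of $v_z$. This gives
\begin{equation}\tag{A.2}\label{eq:A2}
\log(1+t)<\theta_0(z)\log\mu_0+\tfrac12\log(\psi_z(x)/\mu_0).
\end{equation}
Also, $\log(1+z)/\theta_0(z)=\frac43\log(1+z)+\frac23(1+1/z)\log(1+z)$ is increasing and equals $\log\mu_0$ at $z=2/3$. Hence
\begin{equation}\tag{A.3}\label{eq:A3}
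\log(1+z)\le\theta_0(z)\log\mu_0\qquad\text{if }z\le2/3 .
\end{equation}

The left-hand side minus the right-hand side in the lemma tends to $-\infty$ as any $x_i\to1$, so it attains its maximum. Suppose that it does so at some $x\ne0$, and let $\mu:=\prod_i(1+z_ix_i)>1$. For each $i$ with $x_i>0$, the vanishing of the $i$-th derivative says that $\psi_{z_i}(x_i)=\mu$.

If $\mu\le\mu_0$, summing \eqref{eq:A1} over these $i$ gives $\log\mu<\log\mu$. If $\mu>\mu_0$, note that at most two indices have $z_i>2/3$, since $\theta_0(2/3)=1/3$. Use \eqref{eq:A2} for those of them with $x_i>0$, and \eqref{eq:A3} for the indices with $z_i\le2/3$. Summing gives $\log\mu<\log\mu_0+\log(\mu/\mu_0)$. Both cases are contradictory, so the maximum is at $x=0$, where the two sides agree.
\end{proof}

\end{document}
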